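\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\n}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\begin{abstract}
Compositional methods replace every subsystem of an infinite network by a finite one, but the resulting network still has infinitely many states. This paper determines when one finite system can take its place. We consider locally coupled discrete-time networks that forget their initial state, as they do on bounded state sets under uniform small-gain conditions, and that are observed through spatial averages of bounded local outputs. All such networks on a given graph have finite approximately bisimilar models of every precision if and only if the graph contains no expander of positive mass. The necessity part uses subsystems of unbounded size. The number of states is bounded independently of the number and dimensions of the subsystems. The bound is a tower of exponentials, and a tower is unavoidable. For identical finite subsystems on a lattice, we compute one model that serves the infinite lattice and all large tori. Its size is doubly exponential in the forgetting time and the inverse precision, and doubly exponential growth is unavoidable. This model yields centralized synthesis for $\omega$-regular specifications on the averages, sound and complete up to any prescribed margin. If the average is replaced by a supremum, finite models can fail to exist already on a chain.
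\end{abstract}

\title[Finite Symbolic Models for Infinite Networks]{Finite Symbolic Models for Infinite Networks with Averaged Outputs: Existence and Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Road systems, power grids, and similar infrastructures consist of very many units, each interacting with a few others. An infinite network is a convenient idealization of them, because it forces a design to be independent of the number of units. Symbolic control offers a different benefit. Once a plant is related to a \emph{finite} system by an approximate alternating bisimulation, synthesis for a temporal specification becomes a finite game. The solution either gives a controller or shows, up to the precision, that none exists \cite{PT,Tab}.

Liu, Noroozi, and Zamani \cite{LNZ} brought these ideas together. Under incremental stability and a small-gain condition, they quantize each subsystem of an infinite network so that the overall error is as small as desired. The composed model, however, is a product of infinitely many finite sets. As they observe, it cannot be stored, and their synthesis treats safety specifications that decompose over the subsystems. The question remains whether an infinite network has a symbolic model with \emph{finitely many states in total}. This is impossible if the output lists all local states, since infinitely many outputs are then far from each other. Many requirements, though, concern a few aggregate quantities, such as the mean load or the fraction of congested cells.

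In this paper, we answer the question for such averaged outputs. Each subsystem has its own input and its own adversarial disturbance. We assume that the output forgets the initial state, and that the averaging gives comparable mass to a set of nodes and to its neighborhood. The results are as follows.
\begin{enumerate}
\item Finite models of every precision exist for all such networks on a graph exactly when the graph has no expander of positive mass (Theorem~\ref{thm:main}). The subsystems may be nonlinear, all different, and of any dimension; the necessity part uses this freedom. In particular, large planar networks of bounded degree with a common forgetting rate have models whose size does not depend on the number of nodes (Corollary~\ref{cor:finite}).
\item For identical finite subsystems on $\Z^d$, one computable model of doubly exponential size serves the lattice and all large tori (Theorem~\ref{thm:lattice}). Given a forgetting time, it decides $\omega$-regular synthesis up to any margin (Corollary~\ref{cor:synth}). Contractive continuous subsystems reduce to this case.
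\item Both types of growth occur. With finitely many types of finite subsystems that forget in two steps, precision $\eps$ can require a tower of height $\Theta(1/\eps)$ on graphs without such expanders, and can be unattainable on a graph with one (Theorem~\ref{thm:tower}). On a chain, it can require doubly exponential size, and it can be unattainable if the average is replaced by a supremum (Theorem~\ref{thm:chain}).
\end{enumerate}

The main difficulty is the infinite horizon. The state space is not compact, so it cannot be covered by a finite grid, and a controller can preserve the discrepancy left by a finite summary. We cut the network into small parts and reset one part at each step, in rotation. At every instant only a small fraction of the nodes is affected by a recent reset. Yet each part now has a bounded lifetime, and therefore only finitely many distinguishable behaviors.

\textbf{Related Works.} The compositional models in \cite{PPD,SZ} have a total number of states that is exponential in the number of subsystems, and those in \cite{SNZ,LNZ} are infinite. Input histories give finite models of some infinite-dimensional systems \cite{Gir}, but their number grows exponentially with the number of independent actuators. Exponential lower bounds for approximating the full state are given in \cite{DG}.

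The closest positive result is that of Nilsson and Ozay \cite{NO}; see also \cite{SNO}. They use histograms to synthesize open-loop schedules under counting constraints for nearly identical, dynamically \emph{independent} subsystems. Our lattice construction builds on their histograms and on input histories, and it allows dynamic coupling and feedback. Jiang, Neuman, and Tuschmann \cite{JNT} prove convergence of optimal values for decentralized stochastic control on sparse graphs, with coupling through the cost. We are not aware of earlier size-independent bisimilar models for coupled networks of this generality.

Several tools come from elsewhere. Summarizing a graph by the statistics of small pieces is familiar from property testing \cite{NS}, although our condition is weaker than the hyperfiniteness used there. The rotating resets recall Baker's shifting technique \cite{Baker}, and behaviors of bounded depth go back to \cite{HM}. The lower bounds use polynomial designs \cite{NW}, an argument in the style of the sum-check protocol \cite{LFKN}, and assignment testers \cite{DR,Din}. The latter were used to encode transition systems robustly in \cite{HO,GKMRW}.

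\section{Preliminaries}

\emph{Notation:} We write $\N$ and $\N_0$ for the positive and non-negative integers, and $[a;b]$ for an interval of integers. The symbol $|\cdot|$ stands for the maximum norm of a vector or the cardinality of a set, and $\F_q$ is the field with $q$ elements. The tower function is given by $\tow(0)=1$, $\tow(k+1)=2^{\tow(k)}$, and $\tow(r)=\tow(\lfloor r\rfloor)$ for real $r\ge0$.

\subsection{Infinite networks}

Let $G$ be a locally finite undirected graph on a finite or countable set $I$. For $A\subseteq I$, let $\n(A)$ consist of $A$ and all its neighbors, and put $\n_i=\n(\{i\})$. A \emph{mean} $m$ is a finitely additive probability measure defined on all subsets of $I$. We call $m(A)$ the \emph{mass} of $A$, and write $m(\varphi)$ for the integral of a bounded map $\varphi$.

\begin{definition}
The pair $(G,m)$ is a \emph{measured graph} if there is $\Delta\ge2$ such that
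\begin{equation}\label{eq:Delta}
m(\n(A))\le\Delta\,m(A)\qquad\text{for all }A\subseteq I .
\end{equation}
\end{definition}

A finite graph with degrees below $\Delta$ and the uniform mean is an example. Another is $\Z^d$, with edges between points at maximum distance one, and any translation-invariant mean. The limit of the averages over $[-n;n]^d$ along a free ultrafilter is such a mean. It equals the usual spatial average whenever that exists.

\begin{definition}
A \emph{network} $\Sigma$ on $(G,m)$ consists of nonempty state, input, and disturbance sets $X_i,U_i,V_i$ and maps $f_i,h_i$, $i\in I$, where $h_i$ takes values in $[0,1]^p$. Its dynamics and output are
\[
x_i^+=f_i(x_{\n_i},u_i,v_i),\qquad h(x)=m\big(i\mapsto h_i(x_{\n_i})\big),
\]
where $x,u,v$ range over the full product sets. For $T\in\N$, let $\beta(T)$ be the supremum of $|h(x(T))-h(x'(T))|$ over all pairs of trajectories with the same inputs and disturbances. The network is \emph{forgetful} if $\beta(T)\to0$.
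\end{definition}

\begin{remark}
Forgetfulness follows from small-gain conditions as in \cite{LNZ}. Suppose that, along two such trajectories, incremental Lyapunov functions satisfy
\[
\mathcal V_i^+\le\kappa_i\mathcal V_i+(1-\kappa_i)\max_j\gamma_{ij}\mathcal V_j,\qquad \bar\kappa=\sup_i\kappa_i<1 .
\]
The small-gain condition supplies $\lambda<1$ and weights $\sigma_i$, bounded above and away from zero, with $\gamma_{ij}\sigma_j\le\lambda\sigma_i$. Then $\sup_i\mathcal V_i/\sigma_i$ contracts by the factor $1-(1-\lambda)(1-\bar\kappa)$ at each step. If the $\mathcal V_i$ are uniformly bounded and the $h_i$ are uniformly Lipschitz with respect to them, then $\beta$ decays exponentially. \hfill$\diamond$
\end{remark}

\subsection{Alternating bisimulation relations}

A \emph{system} has a state set $X$, nonempty input sets $U(x)$, nonempty successor sets $F(x,u)$, and an output map $h:X\to\R^p$. A network is a system whose successors are indexed by the disturbances.

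\begin{definition}[cf.\ \cite{PT}]
A relation $R$ between the states of systems $S$ and $\hat S$ is an \emph{$\eps$-bisimulation} if the following hold for all $(x,\hat x)\in R$:
\begin{enumerate}
\item[(i)] $|h(x)-\hat h(\hat x)|\le\eps$;
\item[(ii)] for every $\hat u$ there is $u$ such that each $x^+\in F(x,u)$ is related to some $\hat x^+\in\hat F(\hat x,\hat u)$;
\item[(iii)] for every $u$ there is $\hat u$ such that each $\hat x^+\in\hat F(\hat x,\hat u)$ is related to some $x^+\in F(x,u)$.
\end{enumerate}
If every state of $S$ is related to some state of $\hat S$, and $\hat S$ has finitely many states and inputs, then $\hat S$ is a \emph{symbolic model of precision $\eps$}. The least number of states of such a model is $\size(S,\eps)$, which is $\infty$ if there is none.
\end{definition}

Bisimulations can be inverted and composed, and precisions add under composition. Two states of $S$ related to the same state of $\hat S$ are therefore \emph{$2\eps$-bisimilar}, that is, related by a $2\eps$-bisimulation of $S$ with itself. All our lower bounds rest on the following consequence:
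\begin{equation}\label{eq:pack}
\text{if $S$ has $n$ states, no two of them $2\eps$-bisimilar, then }\size(S,\eps)\ge n .
\end{equation}
For a deterministic system, bisimilarity will be used as follows. We drive the first state, and each step is answered by a step of a \emph{matching trajectory} from the second state, whose output stays within $2\eps$ of ours. Our inputs may depend on the previous answers.

\section{Construction of Finite Symbolic Models}

In this section, we construct a finite model from a partition of the graph.

\begin{definition}
A measured graph is \emph{$L$-divisible} if $I$ can be partitioned into sets $I_0,\dots,I_{L-1}$ of mass at most $2/L$ such that the set $Z$ of endpoints of edges between different parts has mass at most $1/L$. It is \emph{divisible} if it is $L$-divisible for every $L\in\N$.
\end{definition}

The parts may be infinite, and nothing is required of their internal structure.

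\begin{theorem}\label{thm:construct}
Let $\Sigma$ be a network on an $L$-divisible measured graph. For every $T\in\N$,
\[
\size\big(\Sigma,\ \beta(T)+7\Delta^T/L\big)\le\tow(C_pL),
\]
where $C_p$ depends only on the output dimension $p$.
\end{theorem}

\begin{proof}
Fix reference states $x_i^*\in X_i$.

\emph{Step 1: Rotating resets.} Define a system $\tilde\Sigma$ whose state consists of $z\in\prod_iX_i$ and the time $k$ modulo $L$, with
\[
z_i(k+1)=\begin{cases}x_i^*,& i\in Z\cup I_{k\bmod L},\\ f_i(z_{\n_i}(k),u_i(k),v_i(k)),&\text{otherwise.}\end{cases}
\]
Let $o_\ell(z)$ be the integral of $i\mapsto h_i(z_{\n_i})$ over $I_\ell\setminus Z$, rounded down in each coordinate to a multiple of $L^{-2}$. The output of $\tilde\Sigma$ is $\tilde h=\sum_\ell o_\ell$. Omitting $Z$ and rounding each cost at most $1/L$, so $|\tilde h(z)-h(z)|\le2/L$.

Run $\Sigma$ and $\tilde\Sigma$ from $x(0)=z(0)$ with the same inputs and disturbances. Fix $k$ and put $s=\max\{0,k-T\}$. Let $x'$ be the trajectory of $\Sigma$ on $[s;k]$ with $x'(s)=z(s)$ and these same signals. Then
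\[
|h(x(k))-h(x'(k))|\le\beta(T),
\]
by the definition of $\beta$ if $s>0$, and because $x'=x$ if $s=0$.

Let $D_t=\{i:x_i'(t)\ne z_i(t)\}$. We have $D_s=\varnothing$ and $D_{t+1}\subseteq\n(D_t)\cup Z\cup I_{t\bmod L}$. By \eqref{eq:Delta}, $m(D_{t+1})\le\Delta m(D_t)+3/L$, and hence
\[
|h(x'(k))-h(z(k))|\le m(\n(D_k))\le\frac3L(\Delta+\dots+\Delta^T)\le\frac{6\Delta^T}{L}.
\]
Altogether, $|h(x(k))-\tilde h(z(k))|\le\beta(T)+7\Delta^T/L$ for every $k$. The pairs of states reached in this way form a bisimulation of this precision, in which inputs and disturbances are copied. Every state of $\Sigma$ occurs in it at time $0$.

\emph{Step 2: Product structure.} If $i\in I_\ell\setminus Z$, then $\n_i\subseteq I_\ell$. Thus $\tilde\Sigma$ runs $L$ systems $S_\ell$ in parallel, with independent inputs and disturbances, and adds their outputs. A state of $S_\ell$ is a pair $(r,z)$, where $z\in\prod_{i\in I_\ell}X_i$ and $r=(\ell-k)\bmod L$. Its output is $o_\ell(z)$. For $r\ge1$, its successors have the form $(r-1,g_\ell(z,u,v))$. For $r=0$, its only successor is $(L-1,z_\ell^*)$, where $z_\ell^*=(x_i^*)_{i\in I_\ell}$.

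\emph{Step 3: Each factor has an exact finite model.} Let $\mathcal P(\cdot)$ denote the family of nonempty subsets, and put
\[
\Theta_0=\{0,L^{-2},2L^{-2},\dots,1\}^p,\qquad \Theta_{r+1}=\Theta_0\times\mathcal P(\mathcal P(\Theta_r)).
\]
For fixed $\ell$, define the \emph{type} $\theta_r(z)\in\Theta_r$ by $\theta_0(z)=o_\ell(z)$ and
\[
\theta_{r+1}(z)=\Big(o_\ell(z),\ \big\{\{\theta_r(g_\ell(z,u,v)):v\}:u\big\}\Big).
\]
Let $\hat S_\ell$ have the states $(r,\theta)$ with $r\in[0;L-1]$ and $\theta\in\Theta_r$. At a state $(r,(y,\mathcal A))$ with $r\ge1$, the output is $y$, the inputs are the sets $a\in\mathcal A$, and the successors under $a$ are the states $(r-1,\theta')$ with $\theta'\in a$. At $(0,y)$, the output is $y$ and the only successor is $(L-1,\theta_{L-1}(z_\ell^*))$.

The map $(r,z)\mapsto(r,\theta_r(z))$ preserves outputs. It also carries the family of successor sets of a state onto the family of successor sets of its image. Its graph is therefore a $0$-bisimulation. The product of these relations is a $0$-bisimulation between $\tilde\Sigma$ and the product of the $\hat S_\ell$, with outputs added. Composing it with the relation of Step 1 gives the required model.

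Finally, $|\Theta_0|=(L^2+1)^p$ and $|\Theta_{r+1}|\le|\Theta_0|\,2^{2^{|\Theta_r|}}$, so each level adds at most three exponentials. The model has at most $(L|\Theta_{L-1}|)^L\le\tow(C_pL)$ states.
\end{proof}

\begin{remark}
The resets take place only in the model; the plant is never reset. Theorem~\ref{thm:construct} is an existence statement, since types need not be computable for arbitrary subsystems. An effective construction is given in Section~\ref{sec:lattice}. \hfill$\diamond$
\end{remark}

\section{Characterization Result}

We now identify the obstruction to divisibility and show that it also obstructs finite models.

\subsection{Expanders of positive mass}

For $A\subseteq H\subseteq I$, let $\partial_HA$ be the set of endpoints of edges between $A$ and $H\setminus A$. Call $A$ \emph{balanced} in $H$ if $m(H)/3\le m(A)\le2m(H)/3$.

\begin{definition}
For $\delta>0$, a set $H$ is a \emph{$\delta$-core} if $m(H)>3\delta$ and $m(\partial_HA)>\delta$ for every balanced $A\subseteq H$. An \emph{expander of positive mass} is a $\delta$-core for some $\delta>0$.
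\end{definition}

\begin{lemma}\label{lem:core}
A measured graph without a $1/(3L^2)$-core is $L$-divisible.
\end{lemma}

\begin{proof}
Start with the single piece $I$. A piece $H$ with $m(H)>1/L$ is not a core, so it can be split along a balanced set $A$ with $m(\partial_HA)\le1/(3L^2)$. Repeat while such a piece exists. Every piece has mass above $1/(3L)$, so fewer than $3L$ splits occur. The endpoints of the edges that are cut thus have mass at most $1/L$. Distribute the final pieces among $L$ groups, always adding to a lightest group. No group exceeds mass $2/L$.
\end{proof}

Our counterexamples all have a simple form. A \emph{checker} is a network without disturbances in which $x_i=(c_i,c_i^-)\in U_i\times U_i$ and $x_i^+=(u_i,c_i)$. The controller writes a new \emph{labeling} $c$ at each step, and the maps $h_i$ test the last two labelings locally. Every checker has $\beta(2)=0$, and its subsystems interact only through the output.

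\begin{proposition}\label{prop:converse}
If $(G,m)$ has a $\delta$-core, then some checker on it with $p=2$ has $\size(\Sigma,\delta/2)=\infty$. If $m$ vanishes on finite sets, each subsystem can be taken finite.
\end{proposition}

\begin{proof}
Let $H$ be the core and $U_i=\N_0$. Put $h_i=0$ outside $H$. Say that $i\in H$ \emph{fails} unless $c_i=c_i^--1$ and $c_i=c_j$ for all its neighbors $j\in H$. For $i\in H$, the first coordinate of $h_i$ indicates failure, and the second indicates $c_i\ne0$.

Let $x^a$ be the state with all components equal to $(a,a+1)$. Suppose that $x^a$ and $x^b$ are $\delta$-bisimilar for some $a<b$. Drive $x^a$ by the constant labelings $a-1,\dots,0$. No node fails, so in the matching trajectory the failing nodes have mass at most $\delta$ at each time $k\le a$. For that trajectory, put
\[
A_k=\{i\in H:c_i(k)=b-k\}.
\]
Every node of $\partial_HA_k$ fails at time $k$, so $A_k$ is not balanced. Every node of $A_k\setminus A_{k+1}$ fails at time $k+1$, so $m(A_{k+1})\ge m(A_k)-\delta>m(A_k)-m(H)/3$. Since $A_0=H$, induction gives $m(A_k)>2m(H)/3$ for all $k\le a$. At time $a$, the second output is $0$ in our trajectory and exceeds $2\delta$ in the matching one. This is a contradiction, and \eqref{eq:pack} applies.

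If $m$ vanishes on finite sets, take $U_i=[0;n_i]$ with distinct integers $n_i$. Each state and labeling prescribed above is then available outside a finite set, and the argument is unchanged.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For a measured graph $(G,m)$, the following are equivalent:
\begin{enumerate}
\item[(i)] it contains no expander of positive mass;
\item[(ii)] it is divisible;
\item[(iii)] every forgetful network on it has a symbolic model of every precision $\eps>0$.
\end{enumerate}
In that case, $\size(\Sigma,\eps)\le\tow\big(C_p\lceil14\Delta^T/\eps\rceil\big)$ whenever $\beta(T)\le\eps/2$. If $m$ vanishes on finite sets, the equivalence remains true when (iii) is restricted to finite subsystems, with no common bound on their sizes.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:core} gives (i)$\Rightarrow$(ii). Theorem~\ref{thm:construct} with $L=\lceil14\Delta^T/\eps\rceil$ gives (ii)$\Rightarrow$(iii) and the bound. Proposition~\ref{prop:converse} gives (iii)$\Rightarrow$(i) and the last assertion.
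\end{proof}

The same estimates characterize scale-free models of large finite networks.

\begin{corollary}\label{cor:finite}
Let $G_1,G_2,\dots$ be finite graphs of uniformly bounded degree with uniform means. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $L$, the graph $G_n$ is $L$-divisible for all large $n$;
\item[(ii)] for all $p$, all $\eps>0$, and every sequence $\bar\beta(T)\to0$, there is $K$ such that, for all large $n$, every network on $G_n$ with $p$ outputs and $\beta\le\bar\beta$ has $\size(\Sigma,\eps)\le K$.
\end{enumerate}
Both hold if the $G_n$ are planar and their orders tend to infinity.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:construct} gives (i)$\Rightarrow$(ii). If (i) fails for some $L$, then Lemma~\ref{lem:core} and Proposition~\ref{prop:converse} contradict (ii) at $\eps=1/(6L^2)$.

In a planar graph of order $N$, any set $H$ has a separator of size $O(\sqrt N)$ leaving two sides of size at most $2|H|/3$ \cite{LT}. If $|H|\ge3$, adding separator nodes to one side produces a balanced set $A$ with $|\partial_HA|=O(\Delta\sqrt N)$. Hence there is no $1/(3L^2)$-core for large $N$.
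\end{proof}

The last argument applies equally to any subgraph-closed class of bounded degree with separators of size $o(N)$.

\section{Networks on Lattices}\label{sec:lattice}

In this section, all subsystems have the same finite sets $X,U,V$ and, up to translation, the same maps $f_i,h_i$, with rational outputs. Let $\Sigma^\infty$ be the network on $\Z^d$ with a translation-invariant mean, and let $\Sigma^N$, $N\ge3$, be the network on the torus $(\Z/N\Z)^d$. We write $\beta$ for the function associated with $\Sigma^\infty$. It bounds that of $\Sigma^N$, because trajectories on the torus lift to periodic ones with the same output.

\subsection{Populations of automata}

Consider finite sets $Q,A,B$, a transition map $\phi:Q\times A\times B\to Q$, and an output $g:Q\to[0,1]^p$. Assume that the state after $T$ letters from $A\times B$ does not depend on the initial state. For $q\ne q'$, let $\rho(q,q')=2^{t-1}$, where $t$ is the least length such that every word of that length takes $q$ and $q'$ to a common state. Put $\rho(q,q)=0$. Then $\rho$ is an ultrametric with nonzero values in $[1,2^{T-1}]$, and
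\begin{equation}\label{eq:half}
\rho(\phi(q,a,b),\phi(q',a,b))\le\rho(q,q')/2 .
\end{equation}
For two probability laws on $Q$, let $W$ be the least expected value of $\rho$ over their couplings.

The \emph{population} over a set $J$ with a mean $\mu$ is the system with states $\mathbf q:J\to Q$, inputs $\mathbf a:J\to A$, disturbances $\mathbf b:J\to B$, pointwise transitions, and output $\mu(g\circ\mathbf q)$. We write $\law(\cdot)$ for the distribution of a map under the mean. The mean is \emph{$\eta$-fine} if $J$ has a finite partition into sets of mass at most $\eta$.

\begin{lemma}\label{lem:pop}
Let $M=|Q||A||B|$ and $r=2^{T+1}M\eta$. Between any two populations with $\eta$-fine means, the relation $W(\law(\mathbf q),\law(\mathbf q'))\le r$ is an $r$-bisimulation in which every state occurs.
\end{lemma}

\begin{proof}
We use the following rounding fact. Let $\varphi$ map $J$ to a finite set $P$, and let $\nu$ be a law on a finite product $P\times P'$ with first marginal $\law(\varphi)$. Then there is $\psi:J\to P'$ such that $\law(\varphi,\psi)$ is within $|P||P'|\eta$ of $\nu$ in total variation. Indeed, cut each fiber of $\varphi$ into pieces of mass at most $\eta$. Assigning consecutive runs of pieces to the elements of $P'$ matches each atom of $\nu$ within $\eta$.

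Taking $P$ to be a point shows that every state occurs in the relation. Related states have outputs within $r$, since $|g(q)-g(q')|\le\rho(q,q')$.

Let $\mathbf q,\mathbf q'$ be related, let $(\xi,\xi')$ be an optimal coupling of their laws, and let $\mathbf a$ be given. Adjoin a random variable $\alpha$ such that $(\xi,\alpha)$ has distribution $\law(\mathbf q,\mathbf a)$. Round the law of $(\xi',\alpha)$ to obtain $\mathbf a'$. We can then adjoin a pair $(\xi'',\alpha'')$ with distribution $\law(\mathbf q',\mathbf a')$ that equals $(\xi',\alpha)$ with probability at least $1-M\eta$.

Given $\mathbf b'$, adjoin $\zeta$ such that $(\xi'',\alpha'',\zeta)$ has distribution $\law(\mathbf q',\mathbf a',\mathbf b')$. Round the law of $(\xi,\alpha,\zeta)$ to obtain $\mathbf b$. Now $\law(\mathbf q,\mathbf a,\mathbf b)$ and $\law(\mathbf q',\mathbf a',\mathbf b')$ have a coupling whose two triples are $(\xi,\alpha,\zeta)$ and $(\xi',\alpha,\zeta)$ with probability at least $1-2M\eta$. By \eqref{eq:half}, the successor laws are at distance at most $r/2+2^{T-1}\cdot2M\eta=r$. The other direction is symmetric.
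\end{proof}

\subsection{A computable model}

\begin{theorem}\label{thm:lattice}
Given identical finite subsystems as above, $T\in\N$, and a rational $\eps\in(0,1)$, one can compute a finite system $\hat S$ and an integer $N_0$ such that $\hat S$ is a symbolic model of precision $\beta(T)+\eps$ of $\Sigma^N$ for all $N_0\le N\le\infty$. With $K=\lceil6d(T+1)/\eps\rceil$, $\chi=2|X||U||V|$, and an absolute constant $C$, the model has at most $\exp(\chi^{CTK^d})$ states, and $N_0\le\chi^{CTK^d}$.
\end{theorem}

\begin{proof}
We describe a cube of side $K$ by an automaton with $A=U^{K^d}$ and $B=V^{K^d}$. During the first $T-1$ steps, it stores the initial configuration of the cube and all letters received. From step $T$ on, it stores only the last $T$ letters. Its state after any $T$ letters depends only on those letters, and $|Q|\le\chi^{TK^d}$.

Call a node \emph{interior} if all nodes within distance $T+1$ lie in its cube. The other nodes make up a fraction at most $2d(T+1)/K\le\eps/3$. To define $g(q)$, apply the stored letters to the stored configuration, or to a fixed constant configuration $x^*$ if none is stored. This determines $h_i$ at every interior node. Let $g(q)$ be the sum of these values divided by $K^d$.

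Put $n=\lceil3\cdot2^{T+1}M/\eps\rceil$ and $N_0=dKn$. Tile $\Z^d$ by cubes, and give a set of cubes the mass of its union. By translation invariance, this mean is $1/n$-fine, and the integral of a function under $m$ equals the mean of its cube averages. On a torus with $N\ge N_0$, use $\lfloor N/K\rfloor^d\ge n$ disjoint cubes with the uniform mean. They miss a fraction at most $dK/N\le\eps/3$ of the nodes.

Run the network and the population of cubes with the same initial configuration and signals. At time $k<T$, the function $g$ uses the true outputs of the interior nodes. At time $k\ge T$, it uses their outputs along the trajectory started from $x^*$ at time $k-T$. The outputs of the network and the population therefore differ by at most $\beta(T)+2\eps/3$. As in Step 1 of Theorem~\ref{thm:construct}, the pairs of states so reached form a bisimulation. Signals at uncovered nodes are chosen arbitrarily or ignored.

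Lemma~\ref{lem:pop} relates this population, with precision $\eps/3$, to the population over $[1;n]$ with the uniform mean. Let $\hat S$ be the quotient of the latter by permutations. It is exactly bisimilar to that population, and its states are histograms, of which there are at most $(n+1)^{|Q|}$. The stated bounds follow from $M\le\chi^{2TK^d}$ and $\max\{d,1/\eps\}\le K$.
\end{proof}

\begin{remark}\label{rem:cont}
Continuous subsystems are first quantized locally, as in \cite{LNZ}. Suppose that $X,U,V$ are compact subsets of Euclidean spaces, that $h_i$ is Lipschitz, and that
\[
|f_i(x,u,v)-f_i(x',u',v')|\le\lambda|x-x'|+\ell|u-u'|+\ell|v-v'|,\qquad\lambda<1 .
\]
Replace the three sets by finite $\eta$-dense subsets, and round $f_i$ and $h_i$ within $2\eta$. If each input and disturbance is answered by one within $\eta$, the inequality $\sup_i|x_i-\hat x_i|\le(2\ell+2)\eta/(1-\lambda)$ is preserved. It thus defines an $O(\eta)$-bisimulation, and the rounded network has $\beta(T)=O(\lambda^T+\eta)$. Theorem~\ref{thm:lattice} then gives precision $\eps$ with $\exp\exp(\eps^{-d}\log^{O(1)}(1/\eps))$ states as $\eps\to0$. The construction is effective whenever the rounding is. \hfill$\diamond$
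\end{remark}

\subsection{Controllers}

A \emph{controller} chooses the input as a function of the history of the whole state. Let $\Phi$ be a set of output sequences given by a B\"uchi automaton whose atomic propositions are rational linear inequalities in the output. Let $\Phi^\delta$ consist of the sequences that stay within $\delta$ of some member of $\Phi$ at all times.

\begin{corollary}\label{cor:synth}
In the setting of Theorem~\ref{thm:lattice}, let $\Phi$, a spatially constant initial state, a rational $\delta\in(0,1)$, and $T$ with $\beta(T)\le\delta/2$ be given. There is an algorithm that computes $N_0$ and does one of the following:
\begin{enumerate}
\item[(i)] it returns a finite-memory strategy on a finite system that refines to a controller enforcing $\Phi^{2\delta}$ on each $\Sigma^N$, $N_0\le N\le\infty$;
\item[(ii)] it correctly reports that no controller enforces $\Phi$ on any of these networks.
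\end{enumerate}
\end{corollary}

\begin{proof}
Compute $\hat S$ with $\eps=\delta/2$. All cubes start in the same state, so one initial histogram serves every $N$. The sequences of outputs of $\hat S$ that lie in $\Phi^\delta$ form an $\omega$-regular language: an automaton guesses at each step a truth assignment attained within $\delta$ of the current output. Solve the resulting finite game \cite{BL}.

A winning strategy transfers along the $\delta$-bisimulation and enforces $\Phi^{2\delta}$. Conversely, a controller enforcing $\Phi$ on one of the networks transfers to a strategy enforcing $\Phi^\delta$ on $\hat S$. Hence (ii) holds if the game is lost.
\end{proof}

\section{Lower Bounds}

In this section, all subsystems come from a fixed finite list. The lower bounds are therefore caused by the network, and not by the complexity of its nodes.

\subsection{Tower growth}

We use assignment testers \cite{DR,Din} in the following form. There are a finite alphabet and $\gamma>0$ such that every nonempty $P\subseteq\{0,1\}^n$ has a finite list of constraints with three properties:
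\begin{itemize}
\item each constraint reads two variables, taken from the $n$ input bits and from auxiliary variables over the alphabet;
\item every input in $P$ extends to an assignment satisfying all constraints;
\item every extension of an input at relative Hamming distance $t$ from $P$ violates a fraction at least $\gamma t$ of the constraints.
\end{itemize}

\begin{lemma}\label{lem:pcp}
There are $c_0>0$ and a finite list of finite subsystems with the following property. For every finite set $Q$ and nonempty $E_1,E_2\subseteq Q\times Q$, there are a finite checker built from the list, with uniform mean and output $(h^1,h^2)$, a map $\dec$ from labelings to $Q$, and a nonempty set of \emph{clean} labelings, such that:
\begin{enumerate}
\item[(i)] if $(\dec c^-,\dec c)\notin E_j$, then $h^j(c,c^-)\ge c_0$;
\item[(ii)] for every clean $c^-$ and every $q\in Q$, there is a clean $c$ with $\dec c=q$ such that $h^j(c,c^-)=0$ for each $j$ with $(\dec c^-,q)\in E_j$.
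\end{enumerate}
\end{lemma}

\begin{proof}
Encode $Q$ by binary words of some length $n$ at mutual distance at least $n/2$, for instance by a Hadamard code. For $j=1,2$, take a tester for the encoded pairs of $E_j$. Its input consists of $n$ old bits and $n$ new bits. Call the $n$ code positions and the auxiliary variables of the two testers \emph{registers}. Repeat the two lists until they have the same length $M$, at least the number of registers.

We reduce the degree as in \cite{PY}. For each constraint, create two adjacent nodes, one for each variable it reads. The nodes belonging to one register, together with one extra node, form its \emph{cloud}, and their labels range over the alphabet of that register. There are at most $5M$ nodes. Connect each cloud by a graph of bounded degree whose edge expansion is bounded below by an absolute constant.

A node fails test $j$ if it disagrees, in $c$ or $c^-$, with a neighbor in its cloud. It also fails test $j$ if it belongs to a constraint of list $j$ that is violated by the labels of its two nodes. Here old bits are read from $c^-$ and all other variables from $c$. Let $h^j$ be the fraction of nodes failing test $j$. Only finitely many types of nodes occur.

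A labeling is clean if it is constant on each cloud. To define $\dec$, take a most frequent label in each cloud and then a nearest codeword, breaking ties by fixed rules. Property (ii) follows from the second property of the testers.

For (i), suppose that the decoded pair is not in $E_j$. Any pair in $E_j$ differs from it in some entry, and the corresponding word of most frequent labels is at distance at least $n/4$ from the codeword of that entry. The tester's input is thus at relative distance at least $1/8$ from the encoded pairs. Hence the most frequent labels violate at least $\gamma M/8$ constraints. Each of these constraints has a failing node, or a node whose label in $c$ or $c^-$ is not the chosen most frequent one.

Every other label occupies at most half of its cloud. By expansion, the number of nodes of the second kind is therefore at most a constant times the number of failing nodes. Different constraints have disjoint nodes, so a fixed positive fraction of all nodes fails.
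\end{proof}

\begin{theorem}\label{thm:tower}
There are $c,\eps_0>0$ and infinite checkers $\Sigma_{\rm a},\Sigma_{\rm b}$ of bounded degree, built from finitely many types of finite subsystems, such that for all $\eps\in(0,\eps_0)$:
\begin{enumerate}
\item[(a)] the measured graph of $\Sigma_{\rm a}$ is divisible, and $\size(\Sigma_{\rm a},\eps)\ge\tow(c/\eps)$;
\item[(b)] $\size(\Sigma_{\rm b},\eps)=\infty$.
\end{enumerate}
\end{theorem}

Since $\beta(2)=0$, Theorem~\ref{thm:main} gives $\size(\Sigma_{\rm a},\eps)\le\tow(O(1/\eps))$. The height in (a) is therefore correct up to a constant factor.

\begin{proof}
We first define a directed graph with disjoint levels $Q_0,Q_1,\dots$. Put $q_0=2^8$ and $q_{\ell+1}=q_\ell^{\sqrt{q_\ell}/2}$. These are powers of $4$, and
\[
\sqrt{q_\ell}\ge\tow(\ell),\qquad\sum_\ell q_\ell^{-1/2}\le1/8 .
\]
Level $Q_\ell$ has $q_\ell^2$ elements and is identified with $\F_{q_\ell}^2$. Identify $Q_{\ell+1}$ also with the polynomials over $\F_{q_\ell}$ of degree below $\sqrt{q_\ell}$, which are equally many. The successors of a polynomial are the $q_\ell$ points of its graph. Distinct elements of $Q_{\ell+1}$ thus share a fraction at most $q_\ell^{-1/2}$ of their successors. Finally, arrange $Q_0$ in a directed cycle and mark one of its vertices.

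Apply Lemma~\ref{lem:pcp} to $Q_0\cup\dots\cup Q_n$, with $E_1$ the set of edges and $E_2$ the set of pairs whose second entry is the marked vertex. Call the resulting checker $\mathcal C_n$. Form the disjoint union over $n\in\N$ of $n$ copies of $\mathcal C_n$ in case (a), and of one copy in case (b). Let $m$ be the limit, along a free ultrafilter, of the uniform means on the $n$th group. Let $\mu$ be the induced mean on the set of copies. Condition \eqref{eq:Delta} passes to the limit. In case (a), distributing each group evenly among $L$ parts cuts no edge and proves divisibility.

Fix $L\in\N$, and ignore the finitely many copies with $n<L$. For $s\in Q_L$, let $x^s$ be a state in which each copy has a clean current labeling that decodes to $s$. Suppose that $x^s$ and $x^{s'}$ are $2\eps$-bisimilar with $s\ne s'$. Using Lemma~\ref{lem:pcp}(ii), we drive all copies in $x^s$ along one path $s=s_0,s_1,\dots$, chosen below. Our first output is then zero at all positive times. By Lemma~\ref{lem:pcp}(i), at each step of the matching trajectory, the copies whose decoded value does not follow an edge have mass at most $2\eps/c_0$.

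Let $J_k$ be the set of copies in the matching trajectory that have followed edges up to time $k$ and whose value at time $k$ differs from $s_k$. Then $\mu(J_0)=1$. For $k<L$, their values lie in the same level as $s_k$. Averaging over the successors of $s_k$, we find $s_{k+1}$ such that the copies in $J_k$ having it as a successor have mass at most $q_{L-k-1}^{-1/2}$. Therefore
\begin{equation}\label{eq:loss}
\mu(J_{k+1})\ge\mu(J_k)-q_{L-k-1}^{-1/2}-2\eps/c_0 .
\end{equation}
For $k\ge L$, the same holds without the middle term, because distinct points on the cycle stay distinct. At some time $k\le L+2^{16}$, our path reaches the marked vertex, and our second output is zero. Lemma~\ref{lem:pcp}(i) then gives $\mu(J_k)\le2\eps/c_0$.

In case (a), it follows that $7/8\le(L+2^{16}+1)\,2\eps/c_0$. This is false for $L=\lfloor c_0/(4\eps)\rfloor$ and small $\eps$. By \eqref{eq:pack}, the size is at least $|Q_L|\ge\tow(L)$.

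In case (b), $\mu$ takes only the values $0$ and $1$. For $\eps<c_0/4$, inequality \eqref{eq:loss} forces $\mu(J_k)=1$ at every step. This is a contradiction for every $L$, so the size is infinite.
\end{proof}

\subsection{The infinite chain}

\begin{theorem}\label{thm:chain}
There are $c>0$ and a checker $\Sigma^\infty$ on $\Z$ with identical finite subsystems such that $\size(\Sigma^\infty,\eps)\ge\exp\exp(\eps^{-c})$ for all small $\eps$. If its output is replaced by the coordinatewise supremum of the $h_i$, it has no symbolic model of precision below $1/2$.
\end{theorem}

\begin{proof}
Fix a nondeterministic one-tape Turing machine that works between two end markers. Started on a prime $q$, a word $w\in\{0,1\}^K$, and $a\in\F_q$, it performs $K$ rounds. In each round, with $w=w_1w'$, it
\begin{enumerate}
\item forms a pair $(a_0,a_1)$ by setting $a_{w_1}=a$ and guessing the other entry;
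\item idles for one step, guesses $r\in\F_q$, and announces $r$;
\item replaces $(w,a)$ by $(w',a_0+ra_1)$.
\end{enumerate}
It then announces $a$ and idles forever. To announce a number is to pass, for each of its binary digits, through one of two reserved states. All operations use fixed-length numbers and full sweeps of the tape, so the timing of each stage and each digit depends only on $K$ and $q$. We take $q\in[8K;16K]$. The tape length $\ell$, markers included, and the time $\tau$ of the last announcement are polynomial in $K$.

A label consists of a tape symbol and, if the head is present, a machine state and a bit resolving the next choice. Markers never change or carry the head. Whether a new label at $i$ is legal is determined by the old labels at $i-1,i,i+1$. The three coordinates of $h_i$ indicate an illegal label and the presence of each reserved state.

For a table $t:\{0,1\}^K\to\{0,1\}$, let $x^t$ be a periodic state whose blocks of length $\ell$ run through the initial configurations $(q,w,t(w))$, $w\in\{0,1\}^K$. Give a set of blocks the mass of its union. By translation invariance, a set of nodes of mass $b$ meets blocks of mass at most $\ell b$.

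Let $t,t'$ differ on at least a quarter of their arguments, and suppose that $x^t$ and $x^{t'}$ are $2\eps$-bisimilar. Put $t_0=t$ and
\[
t_{j+1}(w')=t_j(0w')+r_j\,t_j(1w'),\qquad j\in[0;K-1],
\]
with $r_j\in\F_q$ chosen below. Drive $x^t$ legally, so that in round $j$ each block forms the pair $(t_j(0w'),t_j(1w'))$ and announces $r_j$. All our blocks then make the same announcements, ending with the single value of $t_K$.

Call a block of the matching trajectory \emph{spoiled} once it receives an illegal label or announces a digit different from ours. The corresponding outputs of our trajectory vanish. Hence the blocks spoiled by time $\tau$ have mass at most $4\eps\ell\tau$.

Call an unspoiled block \emph{wrong} after $j$ rounds if its current pair $(w,a)$ satisfies $a\ne t_j(w)$. Initially, the wrong blocks have mass at least $1/4$. After stage (1), a wrong block that is still unspoiled holds a pair different from $(t_j(0w'),t_j(1w'))$. At most one $r$ then satisfies $a_0+ra_1=t_{j+1}(w')$. At this moment, choose $r_j$ so that the wrong blocks it would correct have mass at most $1/q$. A block that is wrong after all rounds is spoiled by the final announcement. Consequently,
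\begin{equation}\label{eq:chain}
1/4\le K/q+4\eps\ell\tau\le1/8+4\eps\ell\tau .
\end{equation}
This is false for $K=\lfloor\eps^{-c'}\rfloor$ with a suitable $c'>0$ and small $\eps$. By the Gilbert--Varshamov bound, there are $\exp(\Omega(2^K))$ tables at mutual relative distance at least $1/4$. The first assertion follows from \eqref{eq:pack}.

With supremum outputs and $2\eps<1$, no block can be spoiled. The last term of \eqref{eq:chain} disappears, and the contradiction holds for every $K$.
\end{proof}

\begin{remark}
A ring of $N$ such subsystems has $\exp(O(N))$ states. It can therefore be a symbolic model of the infinite chain with precision $\eps$ only if $N$ is exponential in a power of $1/\eps$, even though each subsystem forgets its state in two steps. \hfill$\diamond$
\end{remark}

\section{Case Study}

We apply the results to the traffic model of \cite{LNZ}, with the wiring of one subnetwork continued in both directions. With the parameters used there,
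\[
x_i^+=\tfrac{17}{30}x_i+\tfrac3{20}(x_j+x_{j'})+5u_i,\qquad u_i\in\{0,1\},\quad i\in\Z,
\]
where $(j,j')=(i+1,i+2)$ for odd $i$ and $(j,j')=(i-2,i-1)$ for even $i$. The interval $[0,37.5]$ is invariant, and the dynamics contract by $13/15$ in the supremum norm. Store the last input $u_i^-$ in the state, and take
\[
h_i=\big(\min\{1,\operatorname{dist}(x_i,[5,15])\},\ u_i^-\big).
\]
The output $(y_1,y_2)$ consists of the mean truncated violation of the safe interval and the fraction of green lights. Grouping the cells in pairs gives a nearest-neighbor chain of identical subsystems with $\beta(T)\le37.5\,(13/15)^T$.

Consider the requirement that $y_1\le0.01$ and $y_2\le0.4$ at all times, and that $y_2\le0.1$ infinitely often. It does not decompose over the cells, so the local safety synthesis of \cite{LNZ} does not address it. Remark~\ref{rem:cont} and Corollary~\ref{cor:synth} reduce it, for a constant rational initial state and any margin, to one finite game. The game either yields controllers meeting the requirement within the margin on the infinite road and on all sufficiently long rings of cell pairs, or shows that the exact requirement is infeasible on all of them. This is a decidability statement. The game is far too large to solve directly, and we report no computation.

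\section{Conclusion}

For forgetful networks with averaged outputs, we showed that finite symbolic models of every precision are guaranteed exactly on the graphs without an expander of positive mass. Their size is independent of the number of subsystems. Its worst-case dependence on the precision is of tower type in general, and doubly exponential for identical finite subsystems on a lattice with exponential forgetting. In the lattice case, the models make $\omega$-regular synthesis decidable up to any margin.

Two questions remain open. First, the converse in Theorem~\ref{thm:main} uses subsystems of unbounded size. Theorem~\ref{thm:tower}(b) removes this feature for one graph, but we do not know for which expanders it can be removed. Second, the refined controllers are centralized, and we have not determined how much communication they need.

\end{document}
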